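# A note on compressed sensing of Haar wavelet coefficients from one-sided Fourier measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note takes up a question left aside in the work of Adcock, Hansen and Roman [1] on multilevel Fourier sampling with Haar wavelets. Each frequency band used there has a positive and a negative half, and we ask what is lost if the negative halves are never measured. For complex signals with at most $\kappa$ Haar coefficients per scale, and none at the finest scale, the loss in stability is a factor of order $\kappa$. This order is sharp and is independent of the number of scales. Although $\ell^1$ minimization of the Haar coefficients fails, another convex decoder recovers every such signal of total sparsity $k$ from $k\,\mathrm{polylog}(n)$ nonnegative frequencies, with the optimal noise amplification $O(k)$.

## 1 Introduction

A signal $x\in\mathbb C^n$ whose Haar coefficients are sparse in levels can be recovered from a few Fourier samples in each dyadic band [1, 2]. This guarantee has since been made uniform, and its dependence on neighbouring scales has been reduced [3, 4, 12]. All these results sample frequencies of both signs. For real signals one sign is redundant. For complex signals it is not, and partial Fourier methods in MRI usually compensate by assuming a smooth phase (see [10]). It is natural to ask whether sparsity in levels can replace that assumption.

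For exact data there is no obstruction, since Prony's method or total variation minimization finds the jumps of a step function [6]; see also [8]. The difficulty is stability. Jumps may cluster at any scale, and the restricted isometry property fails for one-sided measurements. The closest results that we know concern causal filters for sums of unseparated exponentials [14, 15]. Their bounds depend on the total number of exponentials, which here is the total number of jumps, and so they deteriorate as scales are added.

In this note we determine the sharp order of the stability constant in terms of the sparsity of a single scale. We then give a one-sided multilevel sampling theorem with a tractable decoder.

Several tools are borrowed. Annihilating functions of small norm are classical in Turán's power sum method [13, Ch. 5], and analytic functions that are small near a prescribed set go back to Carleson [7]. The decoder uses the square-root lasso [5], windowing as in sparse Fourier algorithms [11], and the idea of Juditsky and Nemirovski of comparing a fitted filter with an ideal one (see [15]).

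## 2 Preliminaries

Let $n=2^r$ with $r\ge3$, let $N=n/2$, and write $\mathbf e(t)=e^{2\pi it}$. For $x\in\mathbb C^n$ put
$$\mathcal Fx(\omega)=\frac1{\sqrt n}\sum_{t=0}^{n-1}x(t)\mathbf e(\omega t/n),\qquad F_+x=\{\mathcal Fx(\omega)\}_{\omega=0}^{N}.$$
We associate with $x$ the 1-periodic step function $f(t)=\sqrt n\,x(\lfloor nt\rfloor)$, $0\le t<1$. Then $\|f\|_2=\|x\|_2$ and
$$\hat f(\omega):=\int_0^1f(t)\mathbf e(\omega t)\,dt=\lambda(\omega)\mathcal Fx(\omega),\qquad \lambda(\omega)=\int_0^1\mathbf e(\omega t/n)\,dt.\tag{1}$$
Note that $2/\pi\le|\lambda(\omega)|\le1$ for $|\omega|\le N$.

For a dyadic interval $I=[a_I,a_I+|I|)$, the Haar function $\phi_I$ equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere. The Haar coefficients $c=\Phi^*x$ are the mean of $f$ and the numbers $c_I=\int f\phi_I$ for $I\subseteq[0,1)$. Level $j$, for $j=0,\dots,r-1$, consists of those with $|I|=2^{-j}$. The mean belongs to level $0$.

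Let $\mathbf k=(k_0,\dots,k_{r-1})\neq0$, where $k_j$ is at most the size of level $j$. Write $\Sigma_{\mathbf k}$ for the set of signals with at most $k_j$ nonzero coefficients in each level $j$, and put
$$k=k_0+\dots+k_{r-1},\qquad \kappa=\max_jk_j,\qquad \sigma_{\mathbf k}(x)_1=\min_{z\in\Sigma_{\mathbf k}}\|\Phi^*(x-z)\|_1 .$$

We assume throughout that $k_{r-1}=0$. Section 3 shows that this cannot be dropped. If $x\in\Sigma_{\mathbf k}$, then $f$ has at most $3k$ jumps per period, at points $t_i\in N^{-1}\mathbb Z$. Integration by parts gives
$$E(\omega):=\omega\hat f(\omega)=\sum_i\alpha_i\mathbf e(\omega t_i),\qquad\omega\in\mathbb Z,\tag{2}$$
for some $\alpha_i\in\mathbb C$, so $E$ is $N$-periodic. Since $\nu+pN\ge(p+1)\nu$ for $1\le\nu\le N$, every $N$-periodic sequence $Z$ satisfies
$$\sum_{\nu\ge1}\frac{|Z(\nu)|^2}{\nu^2}\le\frac{\pi^2}6\sum_{\nu=1}^N\frac{|Z(\nu)|^2}{\nu^2}.\tag{3}$$

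It remains to describe the samples. The positive halves of the bands in [1] are
$$W_0^+=\{1\},\qquad W_j^+=\{2^{j-1}+1,\dots,2^j\},\quad j=1,\dots,r-1.$$
The scheme $\Omega$ consists of the frequency $0$ and, for each $j$, of $m$ frequencies $\omega_{j,1},\dots,\omega_{j,m}$ drawn uniformly from $W_j^+$. All draws are independent. Data vectors are measured in the usual weighted norm
$$\|y\|_\Omega^2=|y_0|^2+\sum_{j=0}^{r-1}\frac{|W_j^+|}m\sum_{i=1}^m|y_{j,i}|^2 .$$
Inside this norm, a function of $\omega$ stands for its vector of samples. In particular, $\mathbb E\|\mathcal Fx\|_\Omega^2=\|F_+x\|_2^2$.

**Remark.** The constants implied by $\lesssim$ and $\gtrsim$ are absolute.

## 3 Main theorems

The first result concerns the whole nonnegative half of the spectrum.

**Theorem 1.** *Let $f\in L^2(0,1)$ have at most $\kappa$ nonzero Haar coefficients in each level $j=0,1,2,\dots$. Then*
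$$\|f\|_2\lesssim\kappa\|f\|_+,\qquad\text{where}\quad\|f\|_+^2=\sum_{\omega\ge0}|\hat f(\omega)|^2.\tag{4}$$
*In particular, $\|x\|_2\lesssim\kappa\|F_+x\|_2$ for every $x\in\Sigma_{\mathbf k}$.*

The second result allows this half to be subsampled.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and suppose that*
$$m\gtrsim k\log^6(n/\epsilon).\tag{5}$$
*Then the following hold with probability at least $1-\epsilon$.*

*(i) For all $x,x'\in\Sigma_{\mathbf k}$,*
$$\|x-x'\|_2\lesssim\kappa\,\|\mathcal Fx-\mathcal Fx'\|_\Omega .$$

*(ii) For all $x\in\mathbb C^n$ and all data $y$ with $\|y-\mathcal Fx\|_\Omega\le\eta$,*
$$\|x-\Delta(y)\|_2\lesssim k\big(\eta+\sigma_{\mathbf k}(x)_1\big).$$
*The decoder $\Delta$ depends only on $k$ and $\Omega$. It solves $O(n)$ second-order cone programs, each of size polynomial in $n$ and $m$.*

A single example shows that these noise factors are of the right order, and that the decoder of [1] has to be replaced.

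**Proposition 3.** *Let $1\le d\le r-1$. There is a signal $x$ with $\|x\|_2\ge2/\pi$, having at most $2^j$ nonzero coefficients in each level $j<d$ and no others, such that:*

*(i) $\|F_+x\|_2\lesssim2^{-d}$;*

*(ii) if $\hat x$ minimizes $\|\Phi^*z\|_1$ subject to $\mathcal Fz=\mathcal Fx$ on any given subset of $\{0,\dots,N\}$, then $\|\hat x\|_2\lesssim2^{-d/2}$.*

*Proof.* Let $v(t)=n^{-1/2}\mathbf e(t/n)$, so that $F_+v=0$, and let $x$ be the projection of $v$ onto the levels $j<d$. This projection averages over $2^d$ equal blocks, so $\|x\|_2\ge(2^d/\pi)\sin(\pi2^{-d})\ge2/\pi$. The coefficients of $v$ in level $j$ are $O(2^{-3j/2})$. Hence $\|x-v\|_2\lesssim2^{-d}$ and $\|\Phi^*(x-v)\|_1\lesssim2^{-d/2}$. Since $F_+x=F_+(x-v)$, the first bound gives (i) and the second gives (ii). ∎

For this signal both $k$ and $\kappa$ are of order $2^d$. By Markov's inequality, with probability at least $9/10$ the data $y=0$ fit both $x$ and $-x$ with noise $O(2^{-d})$. Every decoder then makes an error of order one on one of them.

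Thus the factor $\kappa$ in Theorems 1 and 2(i) is sharp whenever the coarse levels are full, meaning that $k_j\ge2^j$ for $2^j\le\kappa$. Likewise, the term $k\eta$ in Theorem 2(ii) is optimal as a function of the total sparsity. For a particular pattern $\mathbf k$ it may exceed $\kappa\eta$ by a factor of up to $r$, and we do not know whether a tractable decoder always attains $\kappa\eta$. We have not optimized the logarithms in (5), or varied $m$ between bands.

**Remark.** Suppose the finest level is allowed to be occupied. For $2\le s<n$, take $x(t)=\binom st i^t$, which has at most $s$ coefficients per level. Since $|1+i\mathbf e(\omega/n)|^2\le2$ for $0\le\omega\le N$, we have $\|F_+x\|_2^2\le2^s$, whereas $\|x\|_2^2=\binom{2s}s$. The stability constant is then exponential in $\kappa$.

**Remark.** Theorem 1 also gives a sharp uniqueness threshold for compressible functions. Suppose that $\|f\|_+=0$, and that $f$ can be approximated in $L^2$ to within $o(1/\kappa)$ using $\kappa$ Haar terms per level. Applying (4) to the approximants shows that $f=0$. The function $\mathbf e(t)$ shows that $O(1/\kappa)$ would not suffice.

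## 4 Proof of Theorem 1

### 4.1 Setup

The discrete statement follows from (1)–(4), so we need only prove (4). We may assume that $\kappa$ is a power of two.

Extend $f$ periodically. Let $\mathcal D$ be the set of dyadic intervals of $\mathbb R$ of length at most one, and let $S=\{I\in\mathcal D:c_I\ne0\}$. The $\ell^2$ norm of a periodic sequence on $\mathcal D$ is always taken over $I\subseteq[0,1)$.

Call the endpoints and the midpoint of $J$ its *nodes*. For a Lipschitz function $V$ put
$$[V]_J=\int V'\phi_J=|J|^{-1/2}\big(2V(a_J+|J|/2)-V(a_J)-V(a_J+|J|)\big).$$
This is zero if $V$ vanishes at the nodes of $J$. For smooth $V$ we have
$$|[V]_J|\le|J|^{1/2}\int_J|V''|.\tag{6}$$
If $V$ is a Schwartz function, Parseval's identity on each unit interval gives
$$\int_{\mathbb R}fV'=\sum_{J\in\mathcal D}c_J[V]_J.\tag{7}$$
The mean of $f$ does not contribute, because $\int V'=0$. The same formula holds over one period when $V$ is smooth and 1-periodic.

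We use the following standard construction to produce functions vanishing at given nodes.

**Lemma 4.** *Let $D\in\mathbb N$. Given at most $D$ points of the unit circle, there is a function $g(z)=\sum_{p\ge0}g_pz^p$, holomorphic near the disc $|z|\le e^{1/D}$, that vanishes at these points and satisfies $g(0)=1$ and $|g|\le e$ on that disc. In particular, $\sum_p|g_p|^2e^{2p/D}\le e^2$.*

*Proof.* Add points if necessary to obtain $\zeta_1,\dots,\zeta_D$. Let $B$ be the Blaschke product with zeros $e^{-1/D}\zeta_i$. Then $|B(0)|=1/e$, and we take $g(z)=B(e^{-1/D}z)/B(0)$. The last claim is Parseval's identity. ∎

We cannot annihilate all the nodes of $S$, since their number is not controlled by $\kappa$. We first bound the coefficients with a loss that depends on how crowded $S$ is nearby. We then construct filters that compensate for this loss.

### 4.2 The local weights $q_I$

For $I,K\in\mathcal D$ write $IK=a_I+|I|K$. This product is associative. For fixed $I$, the map $K\mapsto IK$ is a bijection from $\mathcal D$ onto the dyadic intervals of length at most $|I|$. For fixed $K$, the map $I\mapsto IK$ is injective and commutes with integer translations. Hence every periodic sequence $\gamma$ satisfies
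$$\|(\gamma_{IK})_I\|_2\le\|\gamma\|_2.\tag{8}$$

With a constant $Q\ge1$ to be chosen below, define
$$\rho(K)=|K|^{1/20}(1+|a_K|)^{-2},\qquad q_I=Q+\sum_{K:\,IK\in S}\rho(K).$$
The sum is finite because $S$ has at most $\kappa$ intervals per level and period. Since $\rho\le1$ and $\rho(KK')\ge\rho(K)\rho(K')$, we have
$$q_{IK}\le q_I/\rho(K).\tag{9}$$

Let $\Lambda(t)=\max\{0,\tfrac12-|t-\tfrac12|\}$. Then $\Lambda'=\phi_{[0,1)}$, so $[\Lambda]_K$ equals $1$ for $K=[0,1)$ and $0$ otherwise. We need a band-limited substitute for $\Lambda$.

**Lemma 5.** *There are an integer $L\geq2$ and a Schwartz function $U$, vanishing on $\mathbb Z$ and with spectrum in $[-L/2,L/2]$, such that*
$$\sum_{K\in\mathcal D}\rho(K)^{-4}\,|[U-\Lambda]_K|\le\tfrac14.\tag{10}$$

*Proof.* Let $\varphi$ be a Schwartz function of integral one whose Fourier transform is nonnegative and supported in $[-\frac12,\frac12]$. Put
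$$\varphi_0(t)=\frac{\varphi(t)\sin\pi t}{\varphi(0)\pi t},\qquad\Lambda_L=\Lambda*L\varphi(L\,\cdot),\qquad U_L=\Lambda_L-\sum_{p\in\mathbb Z}\Lambda_L(p)\varphi_0(\cdot-p).$$
The function $\Lambda$ is Lipschitz, compactly supported and zero on $\mathbb Z$. Thus $|\Lambda_L(p)|\le C_AL^{-1}(1+|p|)^{-A}$ for every $A$, and the sum over $p$ tends to zero in the Schwartz topology as $L\to\infty$. For $L\ge2$ the function $U_L$ has the required zeros and spectrum. Moreover $U_L\to\Lambda$ pointwise, so each term of (10) tends to zero.

Since $\Lambda''$ consists of three point masses, $\int(1+|t|)^9|U_L''|$ is bounded uniformly in $L$. By (6),
$$\sum_{|K|=2^{-l}}(1+|a_K|)^9\,|[U_L]_K|\lesssim2^{-l/2},\qquad l\ge0.$$
As $\rho(K)^{-4}=2^{l/5}(1+|a_K|)^8$, the tails of the series (10) are small uniformly in $L$. We take $U=U_L$ with $L$ large. ∎

From now on $L$ and $U$ are fixed. They do not depend on $f$ or $\kappa$.

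**Lemma 6.** *If $Q$ is a sufficiently large absolute constant, then $\gamma_I=|c_I|q_I^{-4}$ satisfies $\|\gamma\|_2\lesssim\|f\|_+$.*

*Proof.* Fix $I$ and write $q=q_I$. Say that $K$ is *near* if $IK\in S$ and $\rho(K)\ge1/q$. There are at most $q^2$ near intervals. Apply Lemma 4 with $D=\lfloor3q^2\rfloor$ to the points $\mathbf e(Lt)$, where $t$ runs over their nodes. Put $G(t)=g(\mathbf e(Lt))$. This function is bounded by $e$ on the strip $|\operatorname{Im}t|\le1/(2\pi LD)$. By Cauchy's estimates, $|G|+|G'|+|G''|\lesssim q^4$ on $\mathbb R$.

Let $f_I(t)=|I|^{1/2}f(a_I+|I|t)$ and $V=U(1-G)$. Since $V$ vanishes on $\mathbb Z$, intervals longer than $I$ do not contribute to the rescaled form of (7). Therefore
$$\int_{\mathbb R}f_IV'=\sum_Kc_{IK}[V]_K=c_I+\sum_Kc_{IK}[U-\Lambda]_K-\sum_Kc_{IK}[UG]_K.\tag{11}$$

If $K$ is near, then $[UG]_K=0$. For any other $K$ with $IK\in S$ we have $Q\le q<1/\rho(K)$, and (6) gives
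$$|[UG]_K|\lesssim q^4|K|^{3/2}(1+|a_K|)^{-20}\le Q^{-1}\rho(K)^{-5}|K|^{3/2}(1+|a_K|)^{-20}.$$
By (9), $q^{-4}|c_{IK}|\le\rho(K)^{-4}\gamma_{IK}$. Dividing (11) by $q^4$, we obtain
$$\gamma_I\le\beta_I+\sum_K\mu_K\gamma_{IK},\qquad\beta_I=q^{-4}\Big|\int f_IV'\Big|,$$
where
$$\mu_K=\rho(K)^{-4}|[U-\Lambda]_K|+CQ^{-1}|K|^{21/20}(1+|a_K|)^{-2}$$
and $C$ is independent of $Q$ and $I$.

The series $\sum_K|K|^{21/20}(1+|a_K|)^{-2}$ converges. In view of (10), we may fix $Q$ so that $\sum_K\mu_K\le1/2$. Since $\|\gamma\|_2\le\|f\|_2<\infty$, Minkowski's inequality and (8) give $\|\gamma\|_2\le2\|\beta\|_2$.

It remains to estimate $\beta$. Put $v_p=(U\,\mathbf e(pL\,\cdot))'$ and $b_{I,p}=\int f_Iv_p$. Then $V'=-\sum_{p\ge1}g_pv_p$. Also $\sum_pp^4|g_p|^2\lesssim D^4\lesssim q^8$ by Lemma 4. Hence
$$\beta_I^2\lesssim\sum_{p\ge1}p^{-4}|b_{I,p}|^2.\tag{12}$$

The function $w_p(\xi)=\int v_p(t)\mathbf e(-\xi t)\,dt$ is $O(p)$ and is supported in $|\xi-pL|\le L/2$. For $|I|=2^{-j}$,
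$$b_{I,p}=2^{-j/2}\sum_\omega\hat f(\omega)\,w_p(2^{-j}\omega)\,\mathbf e(-\omega a_I).$$
Each residue class modulo $2^j$ contributes at most $L+1$ terms. The discrete Parseval identity therefore gives
$$\sum_{I\subseteq[0,1),\ |I|=2^{-j}}|b_{I,p}|^2\lesssim p^2\sum_{|2^{-j}\omega-pL|\le L/2}|\hat f(\omega)|^2 .$$
Only positive $\omega$ occur on the right, and for fixed $p$ each occurs for at most two values of $j$. Thus $\sum_I|b_{I,p}|^2\lesssim p^2\|f\|_+^2$, and (12) gives $\|\beta\|_2\lesssim\|f\|_+$. ∎

### 4.3 The damped filters

Individual weights $q_I$ may be as large as $\kappa$. At scales below $1/\kappa$, however, they are bounded on average. This is why the next filter can be small wherever $q_I$ is large, while remaining bounded and equal to one at the origin.

**Lemma 7.** *Let $j\ge1$ and $h=2^{-j}/\kappa$. There is a function $g$, holomorphic near the disc $|z|\le e^{1/\kappa}$, with $g(0)=1$ and $|g|\lesssim1$ on that disc, such that $G(t)=g(\mathbf e(2^jt))$ vanishes on $h\mathbb Z$ and*
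$$|G^{(l)}(t)|\lesssim h^{-l}q_I^{-4},\qquad t\in I\in\mathcal D,\quad|I|=h,\quad l=0,1,2.\tag{13}$$

*Proof.* Let $R=e^{2/\kappa}$ and $\zeta_J=\mathbf e(2^ja_J)$, and define
$$H(z)=\frac1\kappa\sum_{J\in S,\ J\subseteq[0,1),\ |J|\le h}\Big(\frac{|J|}h\Big)^{1/20}\,\frac{R+\bar\zeta_Jz}{R-\bar\zeta_Jz}.$$
Each level contributes at most $\kappa$ terms. Hence $H$ is holomorphic for $|z|<R$, has nonnegative real part there, and satisfies $0\le H(0)\le\sum_{l\ge0}2^{-l/20}$. Set
$$g(z)=(1-z^\kappa)\Big(\frac{1+H(0)}{1+H(z)}\Big)^4 .$$
All the claims except (13) are immediate.

Let $t\in\mathbb C$ lie within distance $h/(2\pi)$ of $I$, and put $z=\mathbf e(2^jt)$. Then $e^{-1/\kappa}\le|z|\le e^{1/\kappa}$. If $d_J$ is the distance from $a_J-a_I$ to $\mathbb Z$, then $|R-\bar\zeta_Jz|\lesssim(1+d_J/h)/\kappa$. Since $R^2-|z|^2\ge2/\kappa$, we get
$$\frac1\kappa\operatorname{Re}\frac{R+\bar\zeta_Jz}{R-\bar\zeta_Jz}=\frac{R^2-|z|^2}{\kappa|R-\bar\zeta_Jz|^2}\gtrsim\Big(1+\frac{d_J}h\Big)^{-2}\gtrsim\sum_{p\in\mathbb Z}\Big(1+\frac{|a_J+p-a_I|}h\Big)^{-2}.$$
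Multiplying by $(|J|/h)^{1/20}$ and summing over $J$ gives $\operatorname{Re}H(z)\gtrsim q_I-Q$. Hence $|G(t)|\lesssim q_I^{-4}$ for all such $t$, and Cauchy's estimates give (13). ∎

### 4.4 Final arguments

For $j\ge1$ let
$$B_j=\{\omega\in\mathbb Z:2^{j-1}\le-\omega<2^j\},\qquad A_j^2=\sum_{\omega\in B_j}|\hat f(\omega)|^2 .$$
These sets partition the negative integers, so we must show that $\sum_jA_j^2\lesssim\kappa^2\|f\|_+^2$.

Choose a unit vector $(u_\omega)_{\omega\in B_j}$ with $\sum u_\omega\hat f(\omega)=A_j$, and put $P(t)=\sum_\omega u_\omega\mathbf e(\omega t)/(2\pi i\omega)$. With $h$, $g$ and $G$ as in Lemma 7,
$$A_j=\int_0^1f\,(P(1-G))'+\int_0^1f\,(PG)'=:A_j'+A_j''.$$

The first term equals
$$A_j'=-\sum_{p\ge1}\sum_{\omega\in B_j}g_pu_\omega\frac\nu\omega\hat f(\nu),\qquad\nu=\omega+p2^j.$$
The integers $\nu$ are positive and distinct. They satisfy $p/\kappa\ge\nu h$ and $|\nu/\omega|\le2\kappa\nu h$. Since $\sum_p|g_p|^2e^{2p/\kappa}\lesssim1$, the Cauchy–Schwarz inequality gives
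$$|A_j'|^2\lesssim\kappa^2\sum_{\nu\ge1}(\nu h)^2e^{-2\nu h}|\hat f(\nu)|^2 .$$
As $j$ varies, $h$ runs over distinct powers of two. Hence $\sum_j|A_j'|^2\lesssim\kappa^2\|f\|_+^2$.

The second term equals $\sum_{J\subseteq[0,1)}c_J[PG]_J$. Only intervals with $|J|\le h$ contribute, because $G$ vanishes on $h\mathbb Z$. Let $|J|=2^{-l}h$, and let $I$ be the dyadic interval of length $h$ containing $J$. By (9), (6) and (13),
$$|c_J|\lesssim2^{l/5}q_I^4\gamma_J,\qquad|[PG]_J|\lesssim2^{-l}h\,q_I^{-4}\|\Psi\|_{L^2(J)},$$
where $\Psi=h^{-2}|P|+h^{-1}|P'|+|P''|$. Note that $\|\Psi\|_2\lesssim h^{-2}2^{-j}=\kappa/h$.

The powers of $q_I$ cancel. Writing $\gamma^{(l)}$ for the restriction of $\gamma$ to level $l$, and applying the Cauchy–Schwarz inequality in each level, we find that
$$|A_j''|\lesssim\kappa\sum_{l\ge0}2^{-4l/5}\,\|\gamma^{(j+\log_2\kappa+l)}\|_2 .$$
Minkowski's inequality and Lemma 6 now give $\sum_j|A_j''|^2\lesssim\kappa^2\|\gamma\|_2^2\lesssim\kappa^2\|f\|_+^2$. This proves Theorem 1. ∎

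## 5 Proof of Theorem 2

### 5.1 Setup

The decoder first fills in the positive frequencies and then predicts the negative ones. Put
$$D=\min\{6k,N\},\qquad s_j=\min\{2^j,\lceil66D\log^2n\rceil\}.$$

We use two standard facts. Let $1\le s\le M$. Let $A$ consist of $m$ independent, uniformly chosen rows of the unitary $M\times M$ Fourier matrix, multiplied by $\sqrt{M/m}$.

(a) If $m\gtrsim s\big(\log(2m)\log(2M)\log^2(2s)+\log(1/\epsilon')\big)$, then with probability at least $1-\epsilon'$ the restricted isometry constant of $A$ of order $\min\{2s,M\}$ is at most $1/2$. See [12, Thm. 2.5] and [9, Thm. 12.32].

(b) In that case there are absolute constants $C_1,C_2>0$ such that, for all $u,u'\in\mathbb C^M$,
$$\|u'-u\|_2\le C_1s^{-1/2}\big(\|u'\|_1-\|u\|_1+2\sigma_s(u)_1\big)+C_2\|A(u'-u)\|_2 .$$
Here $\sigma_s(u)_1$ is the $\ell^1$ error of best $s$-term approximation. See [9, Thms. 4.25 and 6.13].

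Let $M=2^j$ with $1\le j\le r-1$. For $v=(v(\nu))_{\nu=1}^M$ define
$$\check v(a)=\frac1{\sqrt M}\sum_{\nu=1}^Mv(\nu)\mathbf e(-a\nu/M),\quad a\in\mathbb Z/M\mathbb Z,\qquad |v|_j^2=\frac Mm\sum_{l\le j}\sum_{i=1}^m|v(\omega_{l,i})|^2 .$$
We use $|\cdot|_j$ for data vectors in the same way. Given data $d$, let $\mathcal R_j(d)$ be a minimizer over $v'\in\mathbb C^M$ of
$$C_1s_j^{-1/2}\|\check v'\|_1+C_2|v'-d|_j .$$

**Lemma 8.** *Under (5), with probability at least $1-\epsilon$ we have, for all $j$, $v$ and $d$,*
$$\|\mathcal R_j(d)-v\|_2\lesssim\sigma_{s_j}(\check v)_1+|v-d|_j.\tag{14}$$

*Proof.* Fix $j$. Independently of $\Omega$, draw independent labels $l_1,\dots,l_m\in\{0,\dots,j\}$, each equal to $l$ with probability $|W_l^+|/M$. The frequencies $\omega_{l_i,i}$ are then independent and uniform on $\{1,\dots,M\}$. The corresponding matrix $A$ satisfies $\|A\check w\|_2\le|w|_j$ for all $w$.

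Condition (5) implies the hypothesis of (a) with $s=s_j$ and $\epsilon'=\epsilon/r$. Apply (b) to $u=\check v$ and $u'=\check v'$, where $v'=\mathcal R_j(d)$. The triangle inequality and the minimality of $v'$ give
$$\|v'-v\|_2\le2C_1s_j^{-1/2}\sigma_{s_j}(\check v)_1+2C_2|v-d|_j .$$
This conclusion does not involve the labels. A union bound over $j$ finishes the proof. ∎

From now on we assume that (14) holds.

### 5.2 The positive frequencies

**Lemma 9.** *From data $y$ one can compute numbers $Y(1),\dots,Y(N)$, all zero if $y=0$, with the following property. Let $z$ be any signal whose step function has at most $D$ jumps per period, all in $N^{-1}\mathbb Z$, and let $E$ be its sequence (2). Then*
$$\sum_{\nu=1}^N\frac{|Y(\nu)-E(\nu)|^2}{\nu^2}\lesssim\delta^2,\qquad\delta=\|y-\mathcal Fz\|_\Omega.\tag{15}$$

*Proof.* Put $d_{l,i}=\omega_{l,i}\lambda(\omega_{l,i})y_{l,i}$ and $\theta_j=2^{-j}|d-E|_j$. Let $\delta_l^2$ be the contribution of band $l$ to $\delta^2$. By (1), $\theta_j^2\le2\sum_{l\le j}2^{l-j}\delta_l^2$, and hence $\sum_j\theta_j^2\le4\delta^2$.

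Consider first $M=N$. The vector $\check E$ is then $D$-sparse, so $\|\mathcal R_{r-1}(d)-E\|_2\lesssim N\delta$ by (14). Let $E^0$ be obtained from $\mathcal R_{r-1}(d)$ by keeping the $D$ largest entries of its transform. This at most doubles the error. Therefore
$$E(\nu)-E^0(\nu)=\sum_i\alpha_i'\mathbf e(\nu t_i'),\qquad\sum_i|\alpha_i'|\le\sqrt N\|\alpha'\|_2=\|E-E^0\|_2\lesssim N\delta,$$
with at most $2D$ distinct points $t_i'\in N^{-1}\mathbb Z\cap[0,1)$. Set $Y(\nu)=E^0(\nu)$ for $\nu>N/2$. These frequencies contribute $O(\delta^2)$ to (15).

For the remaining frequencies, fix a smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac13,\frac23]$. Choose it so that $\hat\chi(\xi)=\int\chi(t)\mathbf e(\xi t)\,dt$ is $O(e^{-\sqrt{|\xi|}})$; a Gevrey cutoff of order less than two has this property.

For $M=2^j$, $1\le j\le r-1$, let $v(\nu)=\chi(\nu/M)(E(\nu)-E^0(\nu))$. By Poisson summation,
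$$\check v(a)=\sqrt M\sum_i\alpha_i'\sum_{p\equiv a\ (\mathrm{mod}\ M)}\hat\chi(Mt_i'-p).$$
The terms with $|Mt_i'-p|\le16\log^2n$ affect at most $s_j$ entries. The other terms have total modulus $\lesssim\sqrt M\cdot N\delta\cdot n^{-3}\le\delta$. Thus $\sigma_{s_j}(\check v)_1\lesssim\delta$.

Apply $\mathcal R_j$ to the data $\chi(\omega_{l,i}/M)(d_{l,i}-E^0(\omega_{l,i}))$. By (14), the result $\tilde v$ satisfies $\|\tilde v-v\|_2\lesssim\delta+2^j\theta_j$. Set
$$Y(\nu)=E^0(\nu)+\tilde v(\nu),\qquad M/3<\nu\le\min\{2M/3,N/2\}.$$
These ranges partition $\{1,\dots,N/2\}$. Their contribution to (15) is $\lesssim\sum_j(2^{-j}\delta+\theta_j)^2\lesssim\delta^2$. Finally, $\mathcal R_j(0)=0$, so $y=0$ gives $Y=0$. ∎

### 5.3 The negative frequencies

Let $T$ be the shift $(TZ)_p=Z_{p+1}$. For a bounded sequence $Z$ and a power series $b$ put
$$\|Z\|_*^2=\sum_{p\ge1}e^{-2p/D}|Z_p|^2,\qquad\|b\|_D^2=\sum_{p\ge0}e^{2p/D}|b_p|^2 .$$
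Observe that $\|Z\|_*$ does not involve $Z_0$.

**Lemma 10.** *Let $X_p=\sum_{i=1}^D\alpha_i\zeta_i^p$ for $p\ge0$, where $|\zeta_i|=1$, and let $(Y_p)_{p\ge1}$ be $N$-periodic. Let $b$ minimize $\|b(T)Y\|_*$ over polynomials of degree at most $N$ with $b(0)=1$ and $\|b\|_D\le3$. Then*
$$\Big|X_0+\sum_{p=1}^Nb_pY_p\Big|\le16\,\|Y-X\|_* .$$

*Proof.* Put $Y_0=X_0$ and $Z=Y-X$, so that $Z_0=0$. Let $g$ be given by Lemma 4 for the points $\zeta_i$. Then $g(T)X=0$. Since $|g|\le e$ on the circle $|z|=e^{1/D}$, Parseval's identity gives
$$\|g(T)Z\|_*\le e\|Z\|_*,\qquad\|gb\|_D\le3e,\qquad\|1-g\|_D\le e .$$

Define a polynomial $\tilde g$ by $\tilde g_0=1$ and $\tilde g_p=\sum_{l\ge0}g_{p+lN}$ for $1\le p\le N$. Since $D\le N$, the Cauchy–Schwarz inequality gives $\|\tilde g\|_D^2\le e^2/(1-e^{-2})<9$. So $\tilde g$ is admissible. By minimality and the periodicity of $Y$,
$$\|b(T)Y\|_*\le\|\tilde g(T)Y\|_*=\|g(T)Y\|_*=\|g(T)Z\|_*\le e\|Z\|_* .$$

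The quantity to be estimated is $(b(T)Y)_0$. Writing $b=gb+(1-g)b$, we have
$$(b(T)Y)_0=\big((gb)(T)Z\big)_0+\big((1-g)(T)\,b(T)Y\big)_0 .$$
Since $Z_0=0$, the first term has modulus at most $\|gb\|_D\|Z\|_*\le3e\|Z\|_*$. Since $1-g$ has no constant term, the second has modulus at most $\|1-g\|_D\|b(T)Y\|_*\le e^2\|Z\|_*$. Finally, $3e+e^2<16$. ∎

By periodicity, finding $b$ is a finite least-squares problem with one quadratic constraint.

### 5.4 Final arguments

For (i), apply Lemma 9 with $z=x-x'$ and $y=0$. Together with (1), this gives $\|F_+z\|_2\lesssim\|\mathcal Fz\|_\Omega$. The signal $z$ has at most $2\kappa$ coefficients per level and none in the finest, so Theorem 1 yields (i).

For (ii), extend the output $Y$ of Lemma 9 periodically to all $\nu\ge1$. For $\omega\in B_j$ with $1\le j\le r-1$, compute the polynomial $b$ of Lemma 10 for the sequence $Y_p=Y(\omega+p2^j)$, and set
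$$Y(\omega)=-\sum_{p=1}^Nb_pY_p .$$
Define $\Delta(y)$ to be the signal whose Fourier transform equals $y_0$ at $0$, and equals $Y(\omega)/(\omega\lambda(\omega))$ at each nonzero $\omega\in\{-N+1,\dots,N\}$. Altogether this requires $r+N-1$ second-order cone programs.

Let $z\in\Sigma_{\mathbf k}$, with $E$ and $\delta$ as in Lemma 9. By (2), Lemma 10 applies to $X_p=E(\omega+p2^j)$. For fixed $j$, the integers $\nu=\omega+p2^j$ with $\omega\in B_j$ and $p\ge1$ are positive and distinct, and $p\ge2^{-j}\nu$. Hence
$$\sum_{\omega=-N+1}^{-1}\frac{|Y(\omega)-E(\omega)|^2}{\omega^2}\lesssim\sum_{\nu\ge1}|Y(\nu)-E(\nu)|^2\sum_{j\ge1}4^{-j}e^{-2\nu/(2^jD)}\lesssim D^2\sum_{\nu\ge1}\frac{|Y(\nu)-E(\nu)|^2}{\nu^2}.$$
By (3) and (15), the right-hand side is $O(D^2\delta^2)$. Adding the nonnegative frequencies, and using (1) and Parseval's identity, we obtain
$$\|z-\Delta(y)\|_2\lesssim k\,\|y-\mathcal Fz\|_\Omega,\qquad z\in\Sigma_{\mathbf k}.\tag{16}$$

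Now let $x$ be arbitrary, and let $z$ attain $\sigma_{\mathbf k}(x)_1$. By [1, §4.2], a Haar basis vector $\phi$ in level $l$ satisfies $|\mathcal F\phi(\omega)|^2\lesssim2^{-j}2^{-|j-l|}$ for $\omega\in W_j^+$. Thus $\|\mathcal F\phi\|_\Omega\lesssim1$ for every $\Omega$. It follows that $\|y-\mathcal Fz\|_\Omega\lesssim\eta+\sigma_{\mathbf k}(x)_1$. Since also $\|x-z\|_2\le\sigma_{\mathbf k}(x)_1$, part (ii) follows from (16). ∎

## References

[1] B. Adcock, A. C. Hansen and B. Roman. A note on compressed sensing of structured sparse wavelet coefficients from subsampled Fourier measurements. arXiv:1403.6541.

[2] B. Adcock, A. C. Hansen, C. Poon and B. Roman. Breaking the coherence barrier: a new theory for compressed sensing. *Forum Math. Sigma*, 5, 2017.

[3] B. Adcock, C. Boyer and S. Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. arXiv:1806.03789.

[4] B. Adcock, S. Brugiapaglia and M. King-Roskamp. Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing. arXiv:1905.10028.

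[5] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98, 2011.

[6] E. J. Candès, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory*, 52, 2006.

[7] L. Carleson. Sets of uniqueness for functions regular in the unit circle. *Acta Math.*, 87, 1952.

[8] Y. Chen, C. Cheng and Q. Sun. Reconstruction of sparse wavelet signals from partial Fourier measurements. arXiv:1506.01871.

[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] J. P. Haldar and K. Setsompop. Linear predictability in magnetic resonance imaging reconstruction. *IEEE Signal Process. Mag.*, 37, 2020.

[11] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. In *Proc. STOC*, 2012.

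[12] C. Li and B. Adcock. Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class. arXiv:1601.01988.

[13] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

[14] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[15] D. Ostrovskii, Z. Harchaoui, A. Juditsky and A. Nemirovski. Adaptive denoising of signals with shift-invariant structure. arXiv:1806.04028.
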